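\documentclass{amsart}
\usepackage{amsmath,amssymb,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\dSR}{d_{\mathrm{SR}}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\dv}{\operatorname{div}}

\begin{document}

\begin{abstract}
The sub-Riemannian Schr\"odinger bridge steers a distribution under a noise that enters through the control channel. We study what happens when the noise is not aligned with that channel. Consider a bracket-generating system on a closed manifold, a nondegenerate noise of intensity $\epsilon$, an arbitrary initial law, and a target density bounded above and away from zero. We prove that the target can be reached with finite energy if and only if each noise vector field agrees with a square-integrable horizontal field, modulo fields that preserve the target. Let $\I$ be the least energy of these horizontal substitutes. The optimal steering energy exceeds the sub-Riemannian transport cost by an amount comparable to $\epsilon\I$, up to a uniform error $O(\epsilon^\kappa)$. Hence either the problem is infeasible at every noise level, or its unique solutions converge along subsequences to sub-Riemannian optimal transport. For equiregular structures of step $s\ge2$, the critical H\"older exponent of the target is $1-1/s$. For structures of constant rank and possibly degenerate noise, all positive continuous densities can be steered to one another exactly when the noise is horizontal. We compute the criterion for a slipping unicycle.
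\end{abstract}

\title[From Misaligned Noise to Optimal Transport]{From Misaligned Noise to Optimal Transport over Closed Sub-Riemannian Manifolds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\section{Introduction}\label{sec:intro}

Wheels slip and currents push sideways, so the disturbances acting on a nonholonomic vehicle are rarely confined to the directions in which it can be driven. To which distributions can an ensemble of such vehicles be brought exactly, and at what effort?

Let $M$ be a closed manifold of dimension $d$, and let $g=(g_1,\dots,g_m)$ be bracket-generating vector fields. Write $\mathcal D_x=\operatorname{span}\{g_i(x)\}$ for the horizontal space and $\dSR$ for the sub-Riemannian distance. Without noise, the least mean energy needed to steer $\dot x=g(x)u$ from $\mu_0$ to $\mu_f$ in unit time is the optimal transport cost
\begin{equation}\label{eq:V0}
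V_0=\min_{\gamma\in\Pi(\mu_0,\mu_f)}\int_{M\times M}\tfrac12\dSR^2\,d\gamma ,
\end{equation}
studied in \cite{AL,FR}. Working on $\R^d$, Adu, Elamvazhuthi and Gharesifard \cite{AEG} regularize this problem by the noise $\sqrt\epsilon\,g\circ dW$. Since the noise and the control share a channel, energy becomes relative entropy and the problem becomes a Schr\"odinger bridge. They show, in particular for continuous compactly supported densities, that it has a unique solution and that its value tends to $V_0$.

We drop the alignment and consider, for smooth vector fields $\sigma_0,\dots,\sigma_p$,
\begin{equation}\label{eq:sde}
dX_t=g(X_t)u_t\,dt+\epsilon\,\sigma_0(X_t)\,dt+\sqrt\epsilon\sum_{a=1}^p\sigma_a(X_t)\circ dW^a_t ,
\end{equation}
together with the problem
\begin{equation}\label{eq:Veps}
V_\epsilon=\inf\Big\{\E\int_0^1\tfrac12|u_t|^2dt:\ X_0\sim\mu_0,\ X_1\sim\mu_f\Big\}.
\end{equation}
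There is no longer a Schr\"odinger system, and feasibility is itself in question. During the last $t$ units of time the noise blurs the ensemble over a distance $\sqrt{\epsilon t}$. Undoing such a displacement along a bracket of length $s$ requires a path of length about $(\epsilon t)^{1/(2s)}$.

We show that the answer is governed by the functional
\begin{equation}\label{eq:I}
\I(\rho)=\sum_{a=1}^p\min\Big\{\int_M|\mathbf m|^2dx:\ \dv(\rho\,\sigma_a)=\dv(g\,\mathbf m)\Big\}\in[0,\infty].
\end{equation}
It is finite when the effect of each noise field on the density $\rho$ can be reproduced by a square-integrable horizontal flux. Suppose that $\sigma_1,\dots,\sigma_p$ span every tangent space, and that $\mu_f=\rho_f\,dx$ with $\rho_f$ bounded above and away from zero. Our main result, Theorem~\ref{thm:main}, states that for every $\mu_0$ and every $\epsilon\in(0,1]$,
\begin{equation}\label{eq:main}
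c\,\epsilon\,\I(\rho_f)-C\epsilon^\kappa\ \le\ V_\epsilon-V_0\ \le\ C\epsilon\,\I(\rho_f)+C\epsilon^\kappa ,
\end{equation}
with $\kappa>0$. Thus $\I(\rho_f)<\infty$ is necessary and sufficient for feasibility, and the zero-noise limit is optimal transport whenever the problem is feasible.

The criterion is a real restriction. For an equiregular structure of step $s\ge2$, every positive $C^\alpha$ density satisfies it if $\alpha>1-1/s$, and a generic one violates it if $\alpha<1-1/s$ (Theorem~\ref{thm:threshold}). Moreover, on any manifold, including $\R^d$, a noise field that leaves $\mathcal D$ on an open set makes some continuous targets unreachable (Theorem~\ref{thm:align}). For the class of continuous marginals, the alignment in \cite{AEG} therefore cannot be dispensed with.

Distinct input and noise channels were introduced into distribution steering by Chen, Georgiou and Pavon \cite{CGP}, for linear systems and Gaussian marginals. For nonlinear systems, Teter and Halder \cite{TH} analyze the optimality conditions, and Bondar, Eldesoukey, Chen and Halder \cite{BECH} propose an algorithm for solving them. Duprez and Lissy \cite{DL} prove local controllability to trajectories for Fokker--Planck equations, allowing fewer controls than dimensions. To our knowledge, the reachable targets of a nonholonomic system with misaligned noise have not been characterized before.

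Our upper bound builds on the linear interpolation used in the nonholonomic Moser theorem of Khesin and Lee \cite{KL}. The lower bound is the harder half. Linear duality would give it if the intermediate densities were bounded, but the controller is free to concentrate the ensemble before the final time. We resample the future of the controlled process at each dyadic time scale, so that test functions are evaluated only near terminal positions. These positions are then compared through maximal functions \cite{HK}, a device used for flows of rough vector fields in \cite{CDL}. We do not obtain an exact criterion for degenerate noise, for noncompact manifolds, or for targets that vanish or are unbounded.

Section~\ref{sec:euler} gives the Eulerian formulation and the basic properties of $\I$. Section~\ref{sec:lower} proves that the energy controls $\I$. Section~\ref{sec:limit} establishes \eqref{eq:main} and the zero-noise limit. Section~\ref{sec:ex} contains the regularity threshold, the necessity of alignment, and an example.

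\section{Convex Eulerian Formulation}\label{sec:euler}

Unless stated otherwise, the following two assumptions are in force.

\begin{assumption}\label{ass:g}
$M$ is a closed connected smooth manifold. The fields $g_i$ are smooth, and their brackets of length at most $s$ span every tangent space.
\end{assumption}

\begin{assumption}\label{ass:noise}
The fields $\sigma_0,\dots,\sigma_p$ are smooth, and $\sigma_1,\dots,\sigma_p$ span every tangent space.
\end{assumption}

Fix a Riemannian metric of total volume one. Denote its distance by $\dist$, its volume by $dx$, its Laplacian by $\Delta$ and its Sobolev spaces by $H^\alpha$. We write $\|\cdot\|$ for the $L^2$ norm, $Z^*=-\dv(\,\cdot\,Z)$ for the adjoint of a vector field, and
\[
\nabla_g\chi=(g_1\chi,\dots,g_m\chi),\qquad L=\tfrac12\sum_{a=1}^p\sigma_a^2+\sigma_0,\qquad P_t=e^{tL}.
\]
Constants $c,C>0$ depend only on $M$, the metric, $g$ and $\sigma$, unless indicated otherwise.

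A narrowly continuous curve $(\mu_t)$ from $\mu_0$ to $\mu_f$ and a Borel feedback $u(t,x)$ form an \emph{admissible pair} if
\begin{equation}\label{eq:FP}
\partial_t\mu_t=\epsilon L^*\mu_t+\sum_ig_i^*(u_i\mu_t),\qquad
\mathcal J:=\int_0^1\!\!\int_M\tfrac12|u|^2d\mu_t\,dt<\infty ,
\end{equation}
where the equation holds in the sense of distributions. By the superposition principle \cite{Tre}, applied after embedding $M$ in a Euclidean space, every admissible pair comes from a weak solution of \eqref{eq:sde}. Conversely, a progressively measurable control of finite energy gives an admissible pair with feedback $\E[u_t\,|\,X_t=x]$, and this does not increase the energy. So $V_\epsilon=\inf\mathcal J$. For $\epsilon=0$ this infimum is \eqref{eq:V0}.

\begin{proposition}\label{prop:unique}
If $\epsilon>0$ and $V_\epsilon<\infty$, then $\mathcal J$ has a unique minimizer $(\mu_t,u\mu_t)$.
\end{proposition}

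\begin{proof}
In the variables $(\mu,u\mu)$ the constraint is linear, and $\mathcal J$ is convex and weakly lower semicontinuous. Its sublevel sets have bounded mass, so a minimizer exists.

Given two minimizers, equality in the convexity inequality forces their feedbacks to agree almost everywhere for the minimum of the two space-time measures. A single Borel feedback $u$ therefore represents both. We obtain two weak solutions of the same closed-loop equation, with the same initial law and with $\int_0^1|u(t,X_t)|^2dt<\infty$ almost surely. Each $g_i$ is a smooth combination of $\sigma_1,\dots,\sigma_p$. Girsanov's theorem, applied up to the times at which this integral reaches $n=1,2,\dots$, then shows that the two laws coincide, as in \cite[Proposition~5.3.10]{KS}.
\end{proof}

For a distribution $f$ of mean zero, let
\[
\|f\|_*=\sup\big\{\langle f,\chi\rangle:\chi\in C^\infty(M),\ \|\nabla_g\chi\|\le1\big\}
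=\min\Big\{\|\mathbf m\|:f=\sum_ig_i^*m_i\Big\}.
\]
The two expressions agree by the Riesz representation theorem, and
\[
\I(\rho)=\sum_{a=1}^p\|\sigma_a^*\rho\|_*^2 .
\]
The subelliptic estimate of \cite{RS} and the Poincar\'e inequality give, for $\chi$ and $f$ of mean zero,
\begin{equation}\label{eq:sub}
\|\chi\|_{H^{1/s}}\le C\|\nabla_g\chi\|,\qquad \|f\|_*\le C\|f\|_{H^{-1/s}} .
\end{equation}
Any smooth vector field can be written as $Z=\sum_{a\ge1}\phi_a\sigma_a$, and then $Z\chi=\sum_a\big(\sigma_a(\phi_a\chi)-\chi\,\sigma_a\phi_a\big)$. Hence, for $\rho\in L^2$,
\begin{equation}\label{eq:allZ}
\I(\rho)<\infty\iff\|Z^*\rho\|_*<\infty\ \text{ for every smooth vector field }Z .
\end{equation}
In particular, finiteness of $\I$ does not depend on which nondegenerate noise is used.

We need some bookkeeping for smoothing operators. Say that a family $(\mathcal R_t)_{0<t\le1}$ \emph{has order $k$} if, for every $\theta\ge0$, the operators $t^{\theta/2}\mathcal R_t$ form a bounded set of pseudodifferential operators of order $k-\theta$. The heat parametrix \cite[Chapter~7, \S13]{Tay} shows that $e^{tL}$ and $e^{t\Delta}$ have order $0$. The calculus gives three rules:
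\begin{itemize}
\item composition with a differential operator adds the orders;
\item a commutator with a first-order differential operator preserves the order;
\item multiplication by $\sqrt t$ lowers the order by one.
\end{itemize}

\begin{lemma}\label{lem:square}
Let $(\mathcal R_t)$ have order one, and let $t_j=2^{-j}T$ with $0<T\le1$. Then
\[
\int_0^1\|\mathcal R_tf\|^2dt+\sum_{j\ge0}t_j\|\mathcal R_{t_j}f\|^2\le C\|f\|^2 ,
\]
where $C$ depends on the family but not on $T$.
\end{lemma}

\begin{proof}
Taking $\theta=0$ and $\theta=2$ gives $\|\mathcal R_tf\|\le C\|f\|_{H^1}$ and $\|\mathcal R_tf\|\le Ct^{-1}\|f\|_{H^{-1}}$. Let $f_\lambda$ be the components of $f$ in the eigenspaces of $1-\Delta$. Splitting at $\lambda=1/t$, we get
\[
t\|\mathcal R_tf\|^2\le C\sum_\lambda\min\{t\lambda,(t\lambda)^{-1}\}\,\|f_\lambda\|^2 .
\]
Now integrate against $dt/t$, or sum over the $t_j$.
\end{proof}

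The next lemma says that if $\I(\rho)$ is finite, then the Riemannian heat flow starting from $\rho$ can be reversed by a horizontal flux.

\begin{lemma}\label{lem:heat}
For $\rho\in L^2$,
\[
\int_0^1\big\|(\Delta+L^*)e^{t\Delta}\rho\big\|_*^2\,dt\le C\big(\I(\rho)+\|\rho\|^2\big).
\]
\end{lemma}

\begin{proof}
Assume $\I(\rho)<\infty$, and write $\sigma_a^*\rho=\sum_ig_i^*m_{ai}$ with $\sum_{a,i}\|m_{ai}\|^2=\I(\rho)$. By Assumption~\ref{ass:noise}, $\Delta+L^*=\sum_{a\ge1}B_a\sigma_a^*+B_0$ for some first-order operators $B_a$. Commute $\sigma_a^*$ to the right of $e^{t\Delta}$, and then commute $g_i^*$ to the left of $B_ae^{t\Delta}$. This gives
\[
(\Delta+L^*)e^{t\Delta}\rho=\sum_{a,i}g_i^*\big(B_ae^{t\Delta}m_{ai}\big)+\Big(\mathcal R_t\rho+\sum_{a,i}\mathcal R_t^{ai}m_{ai}\Big),
\]
where $B_ae^{t\Delta}$, $\mathcal R_t$ and $\mathcal R_t^{ai}$ have order one. The last bracket has mean zero because the other terms do. By \eqref{eq:sub}, its $\|\cdot\|_*$ norm is at most a constant times its $L^2$ norm. Lemma~\ref{lem:square} concludes the proof.
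\end{proof}

\section{The Energy Cost of Misalignment}\label{sec:lower}

In this section $\epsilon=1$ and the time interval is $[0,T]$. Other noise levels reduce to this one by a change of time.

\begin{theorem}\label{thm:lower}
Let $0<T\le1$. Let $X$ be a weak solution of \eqref{eq:sde} on $[0,T]$ with $\epsilon=1$, any initial law and any progressively measurable control. If $X_T$ has a density $\rho\le\Lambda$, then
\[
\I(\rho)\le C\Lambda\Big(\E\int_0^T|u_t|^2dt+T^{1/s-1}\Big).
\]
\end{theorem}

We may assume that the energy is finite. The proof uses three lemmas.

For $0<r\le1$, let $d_r$ be the control distance of the system $(g_1,\dots,g_m,r\sigma_1,\dots,r\sigma_p)$, and let $\nabla_r$ be the corresponding gradient. A tangent vector $v$ has $d_r$-length at most $C|v|/r$.

Let $\Phi_{t_0,t}$ be the stochastic flow of diffeomorphisms of the uncontrolled equation. For a time window $[t_0,t_1]$ of length $r^2$, let $N$ be the smallest number in $[1,\infty)$ such that
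\[
\sup_x\dist(\Psi x,x)\le Nr,\qquad\sup_M|\Psi_*Z-Z|\le Nr
\]
for all $\Psi=\Phi_{t_0,t}^{\pm1}$ with $t\in[t_0,t_1]$ and all $Z\in\{g_i,\sigma_a\}$. It depends only on the increments of $W$ in the window. By the standard moment bounds for a flow, its inverse and their derivatives \cite[Chapter~4]{Kun}, every moment of $N$ is bounded uniformly in $r$. Set
\[
A=\Phi_{t_0,t_1}^{-1}(X_{t_1}),\qquad D=\int_{t_0}^{t_1}|u_t|\,dt .
\]

\begin{lemma}\label{lem:flow}
Each $\Phi_{t_0,t}$ with $t\in[t_0,t_1]$ is $CN$-Lipschitz for $d_r$, and
\[
\dist(A,X_{t_1})\le Nr,\qquad d_r(X_{t_0},A)\le CND .
\]
If $\dot y=g(y)u$ with $y_{t_0}=X_{t_0}$, and $D\le\operatorname{diam}(M,\dSR)$, then $\dist(X_{t_1},y_{t_1})\le CNr$.
\end{lemma}

\begin{proof}
The fields $\Psi_*g_i$ and $\Psi_*(r\sigma_a)$ have $d_r$-length at most $CN$, which gives the Lipschitz bound. The bound on $\dist(A,X_{t_1})$ holds by the definition of $N$. By the It\^o--Wentzell formula, the curve $z_t=\Phi_{t_0,t}^{-1}(X_t)$ solves
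\[
\dot z_t=\sum_iu_{i,t}\,\big((\Phi_{t_0,t}^{-1})_*g_i\big)(z_t).
\]
It joins $X_{t_0}$ to $A$ and has $d_r$-length at most $CND$. Its equation differs from that of $y$ by a term of size at most $CNr|u_t|$, so Gronwall's inequality gives the last claim.
\end{proof}

The spaces $(M,d_r,dx)$ are doubling \cite{NSW} and support a weak $(1,1)$-Poincar\'e inequality for $\nabla_r$ \cite{Jer}. The constants depend only on bounds for finitely many derivatives of the fields and on a lower bound for the bracket determinants; see \cite{MM} for this dependence. They are therefore uniform in $r$, since the $g_i$ alone are bracket generating. Let $Q$ be a common doubling exponent. Let $\mathcal M$ be the Hardy--Littlewood maximal operator of $d_r$, which is bounded on $L^2$ uniformly in $r$.

\begin{lemma}\label{lem:three}
Let $h$ be smooth with $|\nabla_rh|\le G$, and let $x_1,x_2,x_3$ have mutual $d_r$-distances at most $R$. Then, for every $\lambda\ge1$,
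\[
|h(x_1)-h(x_2)|\le CR\Big(\frac{\mathcal MG(x_1)+\mathcal MG(x_2)}{\lambda}+\lambda^Q\,\mathcal MG(x_3)\Big).
\]
\end{lemma}

\begin{proof}
Write $h_B$ for the average of $h$ over a $d_r$-ball $B$, and let $k\in\{1,2\}$. The doubling property and the Poincar\'e inequality give
\[
|h_{B(x_k,R)}-h_{B(x_3,2R)}|\le CR\,\mathcal MG(x_3).
\]
Telescoping over dyadic radii gives
\[
|h(x_k)-h_{B(x_k,R)}|\le CR\sum_{j\ge0}2^{-j}\,G_{B(x_k,C2^{-j}R)} .
\]
The terms with $2^j>\lambda$ contribute at most $CR\lambda^{-1}\mathcal MG(x_k)$. If $2^j\le\lambda$, then $B(x_k,C2^{-j}R)$ lies in $B(x_3,(C+1)R)$ and fills at least a fraction $c\lambda^{-Q}$ of it. The corresponding average is thus at most $C\lambda^Q\mathcal MG(x_3)$.
\end{proof}

Let $v$ be uniformly distributed in a small fixed ball about $0$ in $\R^p$, and let $\Theta$ be the time-one flow of $r\sum_av_a\sigma_a$. The maps $\Theta^{\pm1}$ are $C$-Lipschitz for $d_r$ and move points by at most $C_0r$ in $\dist$. By Assumption~\ref{ass:noise}, $w\mapsto\exp(\sum_aw_a\sigma_a)(x)$ is a submersion near $w=0$, uniformly in $x$. Hence $\Theta x$ has density at most $Cr^{-d}$.

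\begin{lemma}\label{lem:density}
Let $Y,Y'$ be random points and let $K\ge1$ be a random variable with $\dist(Y,Y')\le Kr$. Suppose that $Y$ has density at most $\Lambda$ and that $\Theta$ is independent of $(Y,Y',K)$. Then, for every Borel $F\ge0$,
\[
\E\big[K^{-d-1}F(\Theta Y')\big]\le C\Lambda\int_MF\,dx .
\]
If $K$ is independent of $Y$, then also $\E[K^qF(\Theta Y')]\le C\Lambda\,\E[K^{q+d+1}]\int_MF\,dx$ for every $q\ge0$.
\end{lemma}

\begin{proof}
Given $(Y,Y',K)$, the density of $\Theta Y'$ at a point $z$ is at most
\[
Cr^{-d}\,\mathbf 1_{\{\dist(z,Y)\le CKr\}}\le CK^{d+1}\,r^{-d}\big(1+\dist(z,Y)/r\big)^{-d-1}.
\]
Both claims follow from $\E\big[r^{-d}(1+\dist(z,Y)/r)^{-d-1}\big]\le C\Lambda$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Fix $a\ge1$ and a smooth function $\chi$ of mean zero, and put $\psi=\sigma_a\chi$. For $0<t\le T$, let $A_t,D_t,N_t$ be the quantities attached to the window $[T-t,T]$, and define
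\[
\Gamma(t)=\E\,(P_t\psi)(A_t).
\]
In words, we remove the last $t$ units of noise from $X_T$ and replace them by fresh noise. As $t\to0$, $\Gamma(t)$ tends to $\int\psi\rho\,dx=\langle\sigma_a^*\rho,\chi\rangle$, which is the quantity we have to bound.

\emph{Step 1: resampling the future.} Fix $t$, and put $r=\sqrt t$ and $f=P_{t/2}\psi$. Sample $x=X_{T-t}$. Given $x$, sample three independent copies of the control, the noise increments and the trajectory on $[T-t,T]$. The first two follow their conditional law given $x$. The third is in addition conditioned on $\{N_t\le n_0\}$, where the constant $n_0\ge1$ is chosen so that this event has probability at least $1/2$. Note that the event is independent of $x$.

Denote the data of the $k$th copy by $A^k,D^k,N^k$, and its terminal point by $Y^k$. Each $Y^k$ has density at most $2\Lambda$, and $\E(D^k)^2\le2\,\E D_t^2$.

Let $\Phi$ be the flow of the first copy over $[T-t,T-t/2]$. The flow property gives $\Gamma(t/2)=\E f(\Phi A^1)$. The noise increments of the first copy are independent of the pair formed by $x$ and the second copy. So $\Phi$ is independent of $A^2$, and $\E f(\Phi A^2)=\E(P_{t/2}f)(A^2)=\Gamma(t)$. Hence
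\begin{equation}\label{eq:replica}
\Gamma(t/2)-\Gamma(t)=\E\big[f(\Phi A^1)-f(\Phi A^2)\big].
\end{equation}

\emph{Step 2: the estimate at one scale.} Take $\Theta$ independent of everything else, and set
\[
\Xi^k=\Theta\Phi A^k,\qquad K=2\max\{N^1,N^2,n_0\},\qquad \bar D=D^1+D^2+D^3 .
\]
The variable $K$ has bounded moments. It is a function of the noise increments of the first two copies, so it is independent of $Y^3$. By Lemma~\ref{lem:flow},
\[
\dist(\Phi A^k,Y^k)\le Kr,\qquad d_r(\Xi^k,\Xi^l)\le CK^2\bar D .
\]
For a function $F$, let $F^\sharp(z)=\sup\{|F(z')|:\dist(z,z')\le C_0r\}$. The function $h=f\circ\Theta^{-1}$ satisfies $|\nabla_rh|\le CG_t$, where $G_t=(\nabla_rf)^\sharp$ is deterministic. Lemma~\ref{lem:three}, applied to $h$ and the points $\Xi^k$ with $\lambda=K^{d+3}$, gives
\[
|f(\Phi A^1)-f(\Phi A^2)|\le C\bar D\Big(K^{-d-1}\sum_{k=1}^2\mathcal MG_t(\Xi^k)+K^{2+Q(d+3)}\,\mathcal MG_t(\Xi^3)\Big).
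\]
We apply the Cauchy--Schwarz inequality, and then Lemma~\ref{lem:density} with $F=(\mathcal MG_t)^2$. Its first part handles $\Xi^1$ and $\Xi^2$, and its second part handles $\Xi^3$. Together with \eqref{eq:replica} and the maximal inequality, this yields
\begin{equation}\label{eq:onescale}
|\Gamma(t/2)-\Gamma(t)|\le C\sqrt\Lambda\,(\E D_t^2)^{1/2}\,\|G_t\| .
\end{equation}

\emph{Step 3: summation.} Let $J_t=(1-t\Delta)^d$. The Sobolev inequality on balls of radius comparable to $r$ gives $\|F^\sharp\|\le C\|J_tF\|$. The components of $J_t\nabla_rf$ are
\[
J_tP_{t/2}\sigma_a(g_i\chi)+J_t[g_i,P_{t/2}\sigma_a]\chi
\qquad\text{and}\qquad
\sqrt t\,J_t\sigma_bP_{t/2}\sigma_a\chi .
\]
Each term is a family of order one applied to $g_i\chi$ or to $\chi$. With $t_j=2^{-j}T$, Lemma~\ref{lem:square} and \eqref{eq:sub} therefore give
\[
\sum_{j\ge0}t_j\|G_{t_j}\|^2\le C\|\nabla_g\chi\|^2 .
\]
Hardy's inequality gives $\sum_jD_{t_j}^2/t_j\le C\int_0^T|u_t|^2dt$. Summing \eqref{eq:onescale} and using the Cauchy--Schwarz inequality, we obtain
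\[
|\langle\sigma_a^*\rho,\chi\rangle-\Gamma(T)|\le C\sqrt\Lambda\,\Big(\E\int_0^T|u_t|^2dt\Big)^{1/2}\|\nabla_g\chi\| .
\]

Finally, take $r=\sqrt T$. Then $|P_T\psi(A_T)|\le(P_T\psi)^\sharp(\Theta A_T)$. The Cauchy--Schwarz inequality and Lemma~\ref{lem:density}, with $Y=X_T$ and $K=N_T$, give
\[
|\Gamma(T)|\le C\sqrt\Lambda\,\big(\E N_T^{d+1}\big)^{1/2}\|J_TP_T\sigma_a\chi\|\le C\sqrt\Lambda\,T^{(1/s-1)/2}\|\chi\|_{H^{1/s}} .
\]
The last step uses that $J_tP_t\sigma_a$ has order one, with $\theta=1-1/s$. We conclude by using \eqref{eq:sub}, taking the supremum over $\chi$, and summing over $a$.
\end{proof}

\section{From Misaligned Noise to Optimal Transport}\label{sec:limit}

We now state the main result.

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{ass:g} and~\ref{ass:noise} hold. Let $\Lambda\ge1$ and $\kappa=1/\big(s(d+1)(d+2)\big)$. There are constants $c,C>0$, depending also on $\Lambda$, with the following property. For every probability measure $\mu_0$, every probability density $\rho_f$ with $\Lambda^{-1}\le\rho_f\le\Lambda$, and every $\epsilon\in(0,1]$,
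\[
V_0+c\,\epsilon\,\I(\rho_f)-C\epsilon^\kappa\ \le\ V_\epsilon\ \le\ V_0+C\epsilon\,\I(\rho_f)+C\epsilon^\kappa ,
\]
where infinite values are allowed. The lower bound requires only $\rho_f\le\Lambda$.
\end{theorem}

Since $\sigma_0$ is arbitrary, the case $\epsilon=1$ also decides feasibility for control-affine systems with any smooth drift, under the same assumptions.

\begin{proof}
Put $\tau=\epsilon^\kappa/4$. After the time change $t\mapsto\epsilon t$, Lemma~\ref{lem:flow} applies to subintervals of $[0,1]$, with $r\le\sqrt\epsilon$.

\emph{Lower bound.} Consider a control of finite energy that steers $\mu_0$ to $\mu_f$. Let $E_1$ and $E_2$ be its energies on $[0,1-\tau]$ and on $[1-\tau,1]$. The time change divides energies by $\epsilon$, so Theorem~\ref{thm:lower} with $T=\epsilon\tau$ gives
\begin{equation}\label{eq:E2}
\epsilon\,\I(\rho_f)\le C\big(E_2+\epsilon^{1/s}\tau^{-1}\big)\le C\big(E_2+\epsilon^\kappa\big).
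\end{equation}
With $D=\int_0^1|u_t|\,dt$, we have
\[
\dSR(X_0,X_1)\le D+C(N\sqrt\epsilon)^{1/s}.
\]
This is trivial if $D$ exceeds the diameter. Otherwise it follows from Lemma~\ref{lem:flow} and the inequality $\dSR\le C\dist^{1/s}$. Taking $L^2$ norms, we get $\sqrt{V_0}\le\sqrt{E_1}+\sqrt{\tau E_2}+C\epsilon^{1/(2s)}$. Since $V_0\le C$, it follows that
\[
E_1\ge V_0-2\sqrt{V_0}\,\big(\sqrt{\tau E_2}+C\epsilon^{1/(2s)}\big)\ge V_0-\tfrac12E_2-C\epsilon^\kappa .
\]
Thus $E_1+E_2\ge V_0+\frac12E_2-C\epsilon^\kappa$, and \eqref{eq:E2} gives the lower bound.

\emph{Upper bound.} Assume $\I(\rho_f)<\infty$, and let $t_1=1-2\tau$ and $t_2=1-\tau$. Sample $(X_0,Y)$ from an optimal plan in \eqref{eq:V0}, independently of $W$. On $[0,t_1]$, apply a measurably chosen open-loop control that drives the noiseless system from $X_0$ to $Y$ along a minimizing geodesic of constant speed. This costs $V_0/t_1\le V_0+C\tau$. Apply no control after $t_1$, and let $\nu_t$ be the law of the resulting process.

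By Lemma~\ref{lem:flow}, $\dist(X_{t_1},Y)\le CN\sqrt\epsilon$, where $N$ is independent of $Y$. For $t\in[t_2,1]$, the Gaussian upper bound for the kernel of $P_{\epsilon(t-t_1)}$ shows that $\nu_t$ has a density satisfying
\begin{align*}
\nu_t(z)&\le C(\epsilon\tau)^{-d/2}\,\E\big(1+\dist(z,X_{t_1})/\sqrt\epsilon\big)^{-d-1}\\
&\le C(\epsilon\tau)^{-d/2}\,\E N^{d+1}\;\E\big(1+\dist(z,Y)/\sqrt\epsilon\big)^{-d-1}\le C\tau^{-d/2}.
\end{align*}
Let $w_t=e^{\epsilon(1-t)\Delta}\rho_f$, so that $\Lambda^{-1}\le w_t\le\Lambda$. Both $\nu_t$ and $w_t$ lie within $C\sqrt\epsilon$ of $\mu_f$ in the Riemannian $1$-Wasserstein distance. As $H^{d+1}\subset C^1$, this gives $\|w_t-\nu_t\|_{H^{-d-1}}\le C\sqrt\epsilon$. We interpolate this with $\|w_t-\nu_t\|\le C\tau^{-d/2}$ and use \eqref{eq:sub}, which yields
\begin{equation}\label{eq:close}
\|w_t-\nu_t\|_*^2\le C\tau^{-d}\,\epsilon^{1/(s(d+1))},\qquad t\in[t_2,1].
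\end{equation}

On $[t_2,1]$, replace $\nu_t$ by
\[
\rho_t=(1-\beta_t)\nu_t+\beta_tw_t,\qquad\beta_t=\Big(\frac{t-t_2}{\tau}\Big)^2 .
\]
This curve ends at $\rho_f$ and satisfies $\rho_t\ge\beta_t/\Lambda$. Moreover,
\[
(\partial_t-\epsilon L^*)\rho_t=\dot\beta_t(w_t-\nu_t)-\epsilon\beta_t(\Delta+L^*)w_t .
\]
Write the right-hand side as $\sum_ig_i^*m_{i,t}$ with $\|\mathbf m_t\|$ minimal, and use the feedback $\mathbf m_t/\rho_t$. Since $\dot\beta_t^2/\beta_t=4/\tau^2$, its energy is at most
\[
C\int_{t_2}^1\Big(\tau^{-2}\|w_t-\nu_t\|_*^2+\epsilon^2\|(\Delta+L^*)w_t\|_*^2\Big)dt .
\]
By \eqref{eq:close} and Lemma~\ref{lem:heat}, this is at most
\[
C\tau^{-d-1}\epsilon^{1/(s(d+1))}+C\epsilon\big(\I(\rho_f)+1\big).
\]
The first term is at most $C\epsilon^\kappa$ by the choice of $\kappa$. This proves the upper bound.
\end{proof}

\begin{corollary}\label{cor:limit}
Let $\rho_f$ be bounded above and away from zero.
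\begin{enumerate}
\item If $\I(\rho_f)=\infty$, then $\mu_f$ cannot be reached with finite energy from any $\mu_0$, for any $\epsilon\in(0,1]$.
\item If $\I(\rho_f)<\infty$, then for every $\mu_0$ and every $\epsilon\in(0,1]$ there is a unique minimizer, and $V_\epsilon=V_0+O(\epsilon^\kappa)$. The minimizers $(\mu^\epsilon,u^\epsilon\mu^\epsilon)$ are weakly precompact, and every limit point as $\epsilon\to0$ solves the deterministic problem.
\end{enumerate}
\end{corollary}

\begin{proof}
In view of Theorem~\ref{thm:main} and Proposition~\ref{prop:unique}, only the last sentence needs an argument. The energies are bounded, hence so are the total variations of $u^\epsilon\mu^\epsilon$. This gives precompactness. A limit point satisfies \eqref{eq:FP} with $\epsilon=0$ and the same endpoints. By lower semicontinuity, its energy is at most $V_0$.
\end{proof}

\begin{remark}\label{rem:vanish}
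The convergence $V_\epsilon\to V_0$ also holds for some targets that vanish on open sets. Let $\rho_f=h^4$ with $h$ smooth, so that $|L^*\rho_f|\le C\sqrt{\rho_f}$. In the proof of the upper bound, fix $\tau$, write $t'=1-t$, and take instead
\[
w_t=(1-t'^2)\big(\rho_f-\epsilon t'L^*\rho_f\big)+t'^2 .
\]
For small $\epsilon$ we have $w_t\ge t'^2/2$ and $(\partial_t-\epsilon L^*)w_t=O(t')$. Choose $\beta$ with $\beta_{t_2}=0$, $\dot\beta^2/\beta\le C\tau^{-2}$ and $\beta=1$ for $t'\le\tau/2$. The last stage then costs at most $C\tau+o(1)$ as $\epsilon\to0$, and $\tau$ is arbitrary. The lower bound of Theorem~\ref{thm:main} applies unchanged.
\end{remark}

\section{Regularity Threshold and Examples}\label{sec:ex}

Recall that $g$ is \emph{equiregular} if, for each $k$, the brackets of length at most $k$ span a space of constant dimension. Its \emph{step} is the least $k$ for which this space is the whole tangent space.

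\begin{theorem}\label{thm:threshold}
Let Assumptions~\ref{ass:g} and~\ref{ass:noise} hold, and let $\epsilon\in(0,1]$.
\begin{enumerate}
\item Every density in $H^{1-1/s}$ that is bounded above and away from zero can be reached with finite energy from every initial law. This includes all positive $C^\alpha$ densities with $\alpha>1-1/s$.
\item Suppose that $g$ is equiregular of step $s\ge2$, and let $0<\alpha<1-1/s$. Then a residual set of positive $C^\alpha$ densities cannot be reached with finite energy from any initial law.
\end{enumerate}
\end{theorem}

\begin{proof}
By \eqref{eq:sub}, $\I(\rho)\le C\|\rho\|_{H^{1-1/s}}^2$. Together with Corollary~\ref{cor:limit}, this proves (1).

For (2), take privileged coordinates $z^q=(z_1^q,\dots,z_d^q)$ depending smoothly on a point $q$ of a small open set $U$, with weights $1=n_1\le\dots\le n_d=s$ \cite{Jean}. Uniformly in $q$ and in small $R$, the box $\{|z_j^q|\le R^{n_j}\text{ for all }j\}$ is comparable to the sub-Riemannian ball of radius $R$, and $|\nabla_gz_j^q|\le CR^{n_j-1}$ on it. After shrinking $U$, there is a smooth vector field $Z$ with $Zz_d^q\ge1$ on all these boxes.

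Choose a maximal family of disjoint boxes centered in $U$. By the doubling property, their total volume is at least $c$. Fix a nonzero $\zeta\in C_c^\infty((-1,1)^d)$, and let $\zeta_q=\zeta\big((R^{-n_j}z_j^q)_j\big)$. Then $|\nabla_g\zeta_q|\le C/R$ and $|\nabla\zeta_q|\le CR^{-s}$. Let $\ell=R^s/k_0$, where $k_0$ is a large constant, and define
\[
\chi=\sum_q\zeta_q\sin(z_d^q/\ell),\qquad f=\sum_q\zeta_q\cos(z_d^q/\ell).
\]
For $k_0$ large enough,
\[
\int_MfZ\chi\,dx\ge\frac1\ell\sum_q\int_M\zeta_q^2\cos^2(z_d^q/\ell)\,dx-CR^{-s}\ge\frac c\ell .
\]
With $k_0$ fixed, we also have $\|\nabla_g\chi\|\le C\ell^{-1/s}$ and $\|f\|_{C^\alpha}\le C\ell^{-\alpha}$. Therefore
\[
\frac{\|Z^*f\|_*}{\|f\|_{C^\alpha}}\ge c\,\ell^{\alpha-1+1/s}\longrightarrow\infty\qquad\text{as }R\to0 .
\]
Since $\|Z^*1\|_*<\infty$, the same holds after subtracting from $f$ its mean. By the Banach--Steinhaus theorem, $\|Z^*\rho\|_*=\infty$ for a residual set of $\rho\in C^\alpha$ with integral one. The positive densities form an open subset of this affine space. Now use \eqref{eq:allZ} and Corollary~\ref{cor:limit}.
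\end{proof}

The next result does not use Assumption~\ref{ass:noise}. Its first part is local, so it applies in particular on $\R^d$, the setting of \cite{AEG}.

\begin{theorem}\label{thm:align}
Let $\sigma_0,\dots,\sigma_p$ be arbitrary smooth vector fields.
\begin{enumerate}
\item Let $M$ be any smooth manifold with a smooth volume, and let the $g_i$ be smooth. Suppose that $\sigma_1(x)\notin\mathcal D_x$ on a nonempty open set $U$. Let $0<\alpha<1/2$, and let $\bar\rho$ be a probability density bounded away from zero on $U$. Then there are functions $f$, compactly supported in $U$ and arbitrarily small in $C^\alpha$, such that $\bar\rho+f$ is a probability density that cannot be reached with finite energy, from any initial law and for any $\epsilon>0$.
\item Let Assumption~\ref{ass:g} hold, let $\mathcal D$ have constant rank, and let $\epsilon>0$. Then $V_\epsilon<\infty$ for every pair of positive continuous densities if and only if $\sigma_1,\dots,\sigma_p$ are everywhere horizontal.
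\end{enumerate}
\end{theorem}

\begin{proof}
(1) Choose a closed coordinate cube $B\subset U$ near which $\mathcal D$ has constant rank and $dx$ is Lebesgue measure. On $B$ there is a smooth one-form $\xi$ with $\xi(g_i)=0$ for all $i$ and $\xi(\sigma_1)=1$. Pack $B$ with a grid of cubes of side $\sqrt\ell$ and centers $x_k$, and put
\[
\xi_k=\xi(x_k),\qquad b_k=\tfrac12\sum_{a\ge1}\big(\xi_k\cdot\sigma_a(x_k)\big)^2\ge\tfrac12 .
\]
For a fixed nonzero even function $\zeta\in C_c^\infty\big((-\frac12,\frac12)^d\big)$, define
\[
\psi^\ell_t(x)=\sum_ke^{-\epsilon b_kt/\ell^2}\,\zeta\Big(\frac{x-x_k}{\sqrt\ell}\Big)\sin\frac{\xi_k\cdot(x-x_k)}{\ell} .
\]
On the $k$th cube, $\xi_k\cdot g_i=O(\sqrt\ell)$ and $\sigma_a=\sigma_a(x_k)+O(\sqrt\ell)$. Hence
\[
|\nabla_g\psi_t^\ell|\le C\ell^{-1/2}e^{-\epsilon t/(2\ell^2)},\qquad
|(\partial_t-\epsilon L)\psi_t^\ell|\le C\epsilon\,\ell^{-3/2}e^{-\epsilon t/(2\ell^2)} .
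\]
Testing \eqref{eq:FP} against $\psi^\ell_{1-t}$ gives
\[
\Big|\int\psi_0^\ell\,d\mu_f\Big|\le Ce^{-\epsilon/(2\ell^2)}+C\sqrt\ell\,\big(1+\sqrt{\mathcal J/\epsilon}\big).
\]
Thus $\ell^{-1/2}\int\psi_0^\ell\,d\mu_f$ stays bounded as $\ell\to0$ whenever $\mu_f$ is reachable.

On the other hand, $\psi_0^\ell$ does not depend on $\epsilon$ and has mean zero. For small $\ell$ it satisfies $\|\psi_0^\ell\|\ge c$ and $\|\psi_0^\ell\|_{C^\alpha}\le C\ell^{-\alpha}$. Consider the Banach space of mean-zero $C^\alpha$ functions supported in $B$. On this space, the functionals $f\mapsto\ell^{-1/2}\int\psi_0^\ell f\,dx$ have norms at least $c\,\ell^{\alpha-1/2}$, which tend to infinity. By the Banach--Steinhaus theorem, they stay bounded only on a meagre subspace. The set of $f$ for which $\bar\rho+f$ is reachable lies in a translate of this subspace, so its complement is dense.

(2) If some $\sigma_a$ with $a\ge1$ is not horizontal at a point, then by constancy of the rank it is not horizontal on an open set. Part (1) then applies with $\bar\rho=1$.

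Conversely, suppose that $\sigma_a=\sum_ic_{ai}g_i$ for all $a\ge1$. The $c_{ai}$ can be taken smooth because the rank is constant. Put
\[
\tilde L=\tfrac12\sum_{a\ge1}\sigma_a^2-\sigma_0,\qquad\nu_t=e^{\epsilon tL^*}\rho_0,\qquad w_t=e^{\epsilon(1-t)\tilde L^*}\rho_f .
\]
By the maximum principle, $\nu_t$ and $w_t$ are bounded above and away from zero. The $L^2$ energy estimate gives $\int_0^1\|\sigma_a^*w_t\|^2dt<\infty$ for $a\ge1$. The curve $\rho_t=(1-t^2)\nu_t+t^2w_t$ joins $\rho_0$ to $\rho_f$ and satisfies
\[
(\partial_t-\epsilon L^*)\rho_t=2t(w_t-\nu_t)-\epsilon t^2\sum_{a,i}g_i^*\big(c_{ai}\,\sigma_a^*w_t\big).
\]
The $\|\cdot\|_*$ norm of the right-hand side is square integrable in $t$, and $\rho_t$ is bounded away from zero. Hence $V_\epsilon<\infty$.
\end{proof}

The criterion $\I<\infty$ is finer than the isotropic threshold of Theorem~\ref{thm:threshold}, as the following example shows.

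\begin{example}[The slipping unicycle]
On $M=(\R/2\pi\mathbb Z)^3$, with position $(x,y)$ and heading $\vartheta$, let
\[
g_1=\cos\vartheta\,\partial_x+\sin\vartheta\,\partial_y,\qquad g_2=\partial_\vartheta,\qquad(\sigma_1,\sigma_2,\sigma_3)=(\partial_x,\partial_y,\partial_\vartheta),\qquad\sigma_0=0 .
\]
The step is two, so $H^{1/2}$ regularity is sufficient. Suppose that we prescribe a pattern of positions with uniformly distributed headings. That is, $\rho_f=\rho_f(x,y)$ is bounded above and away from zero. Expanding in a Fourier series in $(x,y)$ gives
\[
\I(\rho_f)=\sum_{k\in\mathbb Z^2\setminus\{0\}}|k|^2\,|\hat\rho_f(k)|^2\,\langle1,\mathcal A_k^{-1}1\rangle,\qquad
\mathcal A_k=-\partial_\vartheta^2+|k|^2\cos^2\vartheta .
\]
Here $\langle1,\mathcal A_k^{-1}1\rangle=\sup_\chi\langle1,\chi\rangle^2/\langle\chi,\mathcal A_k\chi\rangle$.

Testing with a bump of width $|k|^{-1/2}$ at $\vartheta=\pi/2$ shows that this supremum is at least $c|k|^{-3/2}$. In the other direction, the harmonic oscillator bound near the zeros of $\cos\vartheta$ gives $\mathcal A_k\ge c\,(|k|+|k|^2\cos^2\vartheta)$. So the supremum is at most
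\[
C\int_0^{2\pi}\frac{d\vartheta}{|k|+|k|^2\cos^2\vartheta}\le C|k|^{-3/2}.
\]
Therefore $\I(\rho_f)\asymp\sum_k|k|^{1/2}|\hat\rho_f(k)|^2$. By Corollary~\ref{cor:limit}, the pattern can be formed with finite energy if and only if $\rho_f\in H^{1/4}$. In particular, a piecewise constant pattern with finitely many smooth interfaces can be formed, while some continuous patterns cannot.
\end{example}

\end{document}
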